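# THE DOUBLE PROJECTION METHOD CAN FAIL TO CONVERGE STRONGLY FROM EVERY NON-OPTIMAL STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb E$ be an infinite-dimensional separable reflexive Banach space. Let $g$ be a strongly coercive Bregman function which, on bounded sets, is strongly convex and has a uniformly continuous gradient. We construct an infinite-dimensional closed convex cone $C$ and a $C^\infty$ convex function $F$, with $1$-Lipschitz gradient and unique minimizer $0$, such that the double projection method for $VI(C,\nabla F)$ converges weakly but not strongly from *every* nonzero point of $C$. If $\nabla g$ is weakly sequentially continuous, one can take $C=\mathbb E$. In $\ell^2$, a single such $F$ also keeps every nonzero orbit bounded away from $0$ for the gradient flow, the proximal point method with bounded steps, and the gradient and extragradient methods with steps less than $1$. Finally, for each $\varepsilon\in(0,1)$ we give an explicit pseudomonotone mapping on a Hilbert space, with unique solution $0$, for which every double projection orbit in the unit ball satisfies $\|x_k\|\ge(1-\varepsilon)\|x_0\|$.

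2020 *Mathematics Subject Classification.* 47H05, 47J25, 49J40, 65K15, 90C25.

*Key words and phrases.* Bregman distance, double projection method, quasimonotone mapping, strong convergence, counterexample.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a reflexive real Banach space $\mathbb E$. A mapping $T:\mathbb E\to\mathbb E^*$ is

1. *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y$;
2. *pseudomonotone* if $\langle Ty,x-y\rangle\ge0$ implies $\langle Tx,x-y\rangle\ge0$;
3. *quasimonotone* if $\langle Ty,x-y\rangle>0$ implies $\langle Tx,x-y\rangle\ge0$.

Each class is contained in the next, and gradients of convex functions belong to the first. The solution sets of the variational inequality and of its dual are
$$VI(C,T)=\{x\in C:\langle Tx,y-x\rangle\ge0\ \ \forall y\in C\},$$
$$DVI(C,T)=\{x\in C:\langle Ty,y-x\rangle\ge0\ \ \forall y\in C\}.$$

Solodov and Svaiter [14] introduced the double projection method for such problems in Euclidean spaces. Zheng [15] gave a Bregman version in reflexive spaces. That paper asserts strong convergence for quasimonotone mappings that are uniformly continuous on bounded sets. Mapharing, Zegeye and Boikanyo [13] questioned the proof and recorded the convergence of the method as open. They extended the method to split equality problems under the additional condition
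$$\|Tx\|\le\liminf_{k\to\infty}\|Tx_k\|\quad\text{whenever }x_k\rightharpoonup x.\tag{1.1}$$
Their Theorem 3.11 states weak convergence when the Bregman functions have weakly sequentially continuous gradients. For strong convergence they add a Halpern anchor.

Failure of strong convergence is known for several other schemes in Hilbert space. Examples are due to Genel and Lindenstrauss [9] for averaged mappings, Baillon [1] for gradient flows, Güler [10] for the proximal point method, and Hundal [11] for alternating projections; see also [3]. Recently, Bauschke and Tung simplified Hundal's example [4] and adapted it to FISTA [5], and Bùi, Luo and Wang [8] treated the Douglas–Rachford method.

These results concern suitably chosen starting points. In [4, 5], for instance, the starting point lies on a generating ray of a cone. They leave room for a positive theorem about a restricted set of starting points, which leads to two questions.

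1. *Must the double projection method converge strongly from at least one point that is not already a solution?*
2. *Must it at least reduce the distance to the solution substantially from some starting point?*

We answer the first question negatively, already for gradients of smooth convex functions (Theorem 3.9). The result holds on a suitable cone in every infinite-dimensional separable reflexive space, for every Bregman function that is admissible in the sense of Section 2. It holds without constraints under a further hypothesis, which follows from the weak continuity assumed in [13, Theorem 3.11]. In particular, the assertion of [15] is false.

In Hilbert space the construction also strengthens the examples of [1, 9, 10] from some starting point to all non-optimal ones (Corollary 4.3). We know of no earlier example with this property. The answer to the second question is negative on the unit ball of a Hilbert space for a pseudomonotone mapping. It is positive for unconstrained convex problems with a unique minimizer, a small Lipschitz constant and a constant step (Section 5).

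Rotating an orbit slowly through infinitely many directions is the mechanism of the classical examples, notably [11]. Building convex counterexamples from prescribed sublevel sets is also an established technique [6]. The additional ingredient here is a hierarchy of offsets $r_1\gg r_2\gg\cdots$. The first $n$ stages of the construction cannot bring a nonzero orbit within distance $r_n$ of the solution, and the later stages are too gentle to remove what remains.

Section 2 collects the tools, and Section 3 contains the construction and the main theorems. Section 4 gives applications, Section 5 treats the second question, and Section 6 concludes.

## 2. PRELIMINARIES

For a differentiable convex function $g:\mathbb E\to\mathbb R$, put
$$D(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle .$$
We call $g$ *admissible* if it has the following properties:

- $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;
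- $\nabla g$ is uniformly continuous on bounded sets;
- on each bounded set, $D(y,x)\ge\beta\|y-x\|^2$ for some $\beta>0$.

The functions allowed by condition $(H_5)$ of [13] are admissible. So is $\frac1p\|\cdot\|^p$ on $\ell^p$ and on $L^p(0,1)$ for $1<p\le2$.

Let $g$ be admissible. Then $\nabla g$ is a bijection, and $G=(\nabla g)^{-1}$ is bounded and Lipschitz on bounded sets. The Bregman projection $\Pi_Cx$ is the minimizer of $D(\cdot,x)$ over $C$. For $u\in\mathbb E^*$, the point $x^+=\Pi_CG(\nabla g(x)-u)$ minimizes $\langle u,\cdot\rangle+D(\cdot,x)$ over $C$. Its optimality condition and the three point identity give
$$D(y,x^+)\le D(y,x)-D(x^+,x)+\langle u,y-x^+\rangle\qquad(y\in C).\tag{2.1}$$

**Lemma 2.1.** *Let $A$ be a translate of a closed subspace $N$, and put $m_A(\xi)=\min_{z\in A}D(z,G\xi)$. Then $m_A$ is locally Lipschitz, with Gâteaux derivative $G\xi-\Pi_AG\xi$. The point $\Pi_AG\xi$ depends only on the class of $\xi$ modulo $N^\perp$, and it equals $G(\xi+v)$ for some $v\in N^\perp$.*

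*Proof.* The point $\Pi_AG\xi$ is the unique minimizer of $g-\xi$ on $A$, which gives the last sentence. Moreover $m_A=g^*-(g+\iota_A)^*$, where $\iota_A$ is the indicator function of $A$. Both conjugates are continuous and convex. Their unique subgradients at $\xi$ are $G\xi$ and $\Pi_AG\xi$, respectively. $\square$

**Definition 2.2.** The function $g$ has *property* (O) if there is a weakly null sequence of unit vectors $\chi_j\in\mathbb E^*$ such that, for every $v\in\mathbb E^*$,
$$\langle\chi_j,G(\xi+v)-G\xi\rangle\to0\quad\text{uniformly for $\xi$ in bounded sets.}$$

Since $G$ is Lipschitz on bounded sets, the convergence is then also uniform for $v$ in compact sets.

**Lemma 2.3.** *If $\dim\mathbb E=\infty$ and $\nabla g$ is weakly sequentially continuous, then $g$ has property* (O). *So does $\frac1p\|\cdot\|^p$ on $L^p(0,1)$ for $1<p\le2$.*

*Proof.* In the first case $G$ is weakly sequentially continuous as well, by reflexivity and the injectivity of $\nabla g$. Hence so is
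$$\psi(\xi)=g^*(\xi+v)-g^*(\xi)=\int_0^1\langle v,G(\xi+sv)\rangle\,ds .$$
Take any weakly null sequence of unit vectors $\chi_j$. If (O) fails, then along a subsequence $|\langle\chi_j,\nabla\psi(\xi_j)\rangle|\ge c>0$ and $\xi_j\rightharpoonup\xi$. The map $\nabla\psi$ is Lipschitz on bounded sets, so $|\psi(\xi_j+t\chi_j)-\psi(\xi_j)|\ge ct/2$ for a fixed small $t>0$. But both values tend to $\psi(\xi)$.

In the second case let $q=p/(p-1)$, so that $G\xi=|\xi|^{q-2}\xi$. Take $\chi_j=j^{1/q}\mathbf 1_{(0,1/j)}$. By Hölder's inequality, the pairing in Definition 2.2 has modulus at most
$$(q-1)\|v\mathbf 1_{(0,1/j)}\|_q\,(\|\xi\|_q+\|v\|_q)^{q-2}.\qquad\square$$

Let $\varphi\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\varphi''(t)=e^{-1/t}$ for $t>0$.

**Lemma 2.4.** *Let $F(x)=\sum_j\alpha_j\varphi(\langle a_j,x\rangle-s_j)$, where $\|a_j\|\le1$, $s_j\ge0$, $\alpha_j\ge0$ and $\sum_j\alpha_j\le1$. Then $F$ is a nonnegative $C^\infty$ convex function with $F(0)=0$. Its gradient is $1$-Lipschitz and weak-to-norm sequentially continuous. The function $\rho=F^{1/3}$ is $1$-Lipschitz, and $\|\nabla F\|\le2\rho^2$.*

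*Proof.* The series and all its derivatives converge uniformly on bounded sets, and $0\le\varphi''\le1$. This proves the statements about $F$ and $\nabla F$. Since $\varphi'''\le1$, integration gives first $(\varphi'')^2\le2\varphi'$ and then $(\varphi')^{3/2}\le\frac3{\sqrt2}\varphi$. Thus $\varphi'\le2\varphi^{2/3}$, and Hölder's inequality yields $\|\nabla F\|\le2F^{2/3}$. Consequently $\|\nabla\rho\|\le1$ wherever $F>0$. $\square$

## 3. MAIN RESULTS

We use the following conditions.

- $(A_1)$ $\mathbb E$ is an infinite-dimensional separable reflexive real Banach space.
- $(A_2)$ $g:\mathbb E\to\mathbb R$ is admissible.
- $(A_3)$ $g$ has property (O).

Two cases are treated together. In **case (a)** all three conditions hold and $C=\mathbb E$. In **case (b)** only $(A_1)$ and $(A_2)$ are assumed, and $C$ is a cone constructed below.

**Algorithm DP** (double projection [13, 14, 15]). Take $x_0\in C$, $\gamma,\sigma\in(0,1)$ and $\{b_k\}\subset[b,1]$ with $b>0$. For $k\ge0$ perform the following steps.

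**Step 1.** Put $y_k=\Pi_CG(\nabla g(x_k)-b_kTx_k)$.

**Step 2.** Let $t_k$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $d_k=x_k+t_k(y_k-x_k)$ satisfies
$$\langle Tx_k-Td_k,x_k-y_k\rangle\le\sigma D(y_k,x_k).$$

**Step 3.** Put $x_{k+1}=\Pi_{C\cap H_k}x_k$, where $H_k=\{y:\langle Td_k,y-d_k\rangle\le0\}$.

We now construct $F$ and $C$.

**Constants.** Let $B$ be the closed unit ball of $\mathbb E$ and put $\kappa=\max\{1,\sup_B\|\nabla g\|\}$. Let $B^*$ be the closed ball of radius $11\kappa$ in $\mathbb E^*$. By coercivity there is $R\ge1$ such that $\|\Pi_AG\xi\|\le R$ whenever $\xi\in B^*$ and $A$ is a closed affine subspace meeting $B$. This includes $A=\mathbb E$. For all such $A$, Lemma 2.1 shows that $m_A$ is $2R$-Lipschitz on $B^*$.

On the ball $\mathcal B=(R+4)B$, let $\beta$ be a strong convexity constant of $g$ and let $\omega$ be the modulus of continuity of $\nabla g$. Thus
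$$\beta\|y-x\|^2\le D(y,x)\le\|y-x\|\,\omega(\|y-x\|)\qquad(x,y\in\mathcal B).$$
Put
$$\Theta(\delta)=\Gamma\big(\sqrt\delta+\omega(\Gamma\sqrt\delta)\big),$$
where $\Gamma$ is large enough to absorb the constants in the proofs of Lemmas 3.5 and 3.6. Those constants, like all constants implied by $O(\cdot)$ in this section, depend only on $g$. Since $\Theta(\delta)\to0$ as $\delta\to0$, we can choose powers of two $2^{-7}=r_1>r_2>\cdots$ with
$$\Theta(r_{n+1})\le\beta r_n^2/64.\tag{3.1}$$

**Directions.** Let $\{a_n\}_{n\ge0}$ be dense in $\mathbb E^*$. We define increasing finite-dimensional subspaces $V_n\subset\mathbb E^*$, beginning with $V_0=\mathbb Ra_0$, and we write $N_n\subset\mathbb E$ for the common kernel of $V_n$. Given $V_{n-1}$, make three choices.

1. Choose a finite symmetric subset $W_n$ of the unit ball of $V_{n-1}$ such that
$$|y|_n:=\max_{w\in W_n}\langle w,y\rangle\ge\tfrac12\operatorname{dist}(y,N_{n-1})\qquad(y\in\mathbb E).$$
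2. Choose a finite-dimensional subspace $Z_n\subset\mathbb E$ such that each $y$ is congruent modulo $N_{n-1}$ to some $u\in Z_n$ with $\|u\|\le2\operatorname{dist}(y,N_{n-1})$. To obtain it, lift the vertices of a polytope approximating the unit ball of $\mathbb E/N_{n-1}$. For $n\ge2$, enlarge $Z_n$ to contain $Z_{n-1}$ and the vector $e_{n-1}$ defined below.
3. Choose a unit functional $f_n$ that vanishes on $Z_n$. In case (a) require also that
$$|\langle f_n,G\xi-\Pi_AG\xi\rangle|\le r_n\qquad(\xi\in B^*,\ A=y+N_{n-1},\ y\in B).\tag{3.2}$$

To see that (3.2) can be met, write $\Pi_AG\xi=G(\xi+v)$. Here $v$ ranges over a bounded, hence relatively compact, subset of $V_{n-1}$. The restrictions of the $\chi_j$ to $Z_n$ tend to $0$ in norm. So a small perturbation of $\chi_j$, with $j$ large, serves as $f_n$.

Take a unit vector on which $f_n$ equals $-1$ and subtract its representative in $Z_n$. This gives
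$$e_n\in N_{n-1},\qquad\langle f_n,e_n\rangle=-1,\qquad\|e_n\|\le3.$$
Finally put $V_n=V_{n-1}+\operatorname{span}\{f_n,a_n\}$. In case (b) let
$$C=\{y:\langle f_n,y\rangle\le0\text{ for all }n\}.$$
Since $\langle f_m,e_n\rangle=-\delta_{mn}$, this closed convex cone is infinite-dimensional.

**Sublevel sets.** For $t\in[0,1]$ put
$$h_{n,t}(y)=\max\{\langle f_n,y\rangle,\ (1-t)\langle f_n,y\rangle+t|y|_n\}.$$
This function is sublinear, $1$-Lipschitz and invariant under translations by $N_n$. It satisfies
$$h_{n,t}(y)\le\operatorname{dist}(y,N_n),\qquad|h_{n,t}(y)-h_{n,s}(y)|\le2|t-s|\,\|y\|.\tag{3.3}$$

Order the pairs $i=(n,t)$, with $n\ge1$ and $t\in\{0,r_n,2r_n,\dots,1\}$, lexicographically, and identify them with the positive integers. We call $n$ the *stage* of $i$. Put
$$F_i(y)=\frac1{\#W_n}\sum_{w\in W_n}\varphi\big(\langle(1-t)f_n+tw,y\rangle-r_n\big).$$
The common zero set of $F_1,\dots,F_i$ is
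$$S_i=\{y:\ h_{m,1}(y)\le r_m\text{ for }m<n,\ \ h_{n,t}(y)\le r_n\}.$$

**The function.** Let $F=\sum_ic_iF_i$, and write $F=F_{\le i}+F_{>i}$ for the splitting of this sum after the index $i$. We choose weights $0<c_i\le2^{-i}$ and decreasing levels $\ell_i>0$ so that, for $i$ in stage $n$,
$$\ell_i\le r_{n+1}^2,\qquad F_{\le i}(x)\le\ell_i^3\ \Longrightarrow\ (1-r_{n+1})x\in S_i,\tag{3.4}$$
$$F_{>i}\le\ell_i^3/8\quad\text{and}\quad\|\nabla F_{>i}\|\le r_n\ell_i^3\quad\text{on }\mathcal B.\tag{3.5}$$
The choice is inductive. Given $c_1,\dots,c_i$, condition (3.4) holds for all small $\ell_i$, because $S_i$ is defined by finitely many linear inequalities with positive right-hand sides. Then (3.5) holds if $c_{i+1}$ is small enough and each later weight is at most half of its predecessor.

Lemma 2.4 applies to $F$. If $F(y)=0$, then $\operatorname{dist}(y,N_{n-1})\le2r_n$ for all $n$. These distances are nondecreasing in $n$, so $y\in\bigcap_nN_n=\{0\}$. Hence $0$ is the only minimizer of $F$, and
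$$VI(C,\nabla F)=DVI(C,\nabla F)=\{0\}.$$

**Remark 3.1.** Stage $n$ first imposes the half-space $\{f_n\le r_n\}$. It then closes this half-space slowly, like an umbrella, onto a thin neighbourhood of $N_{n-1}\cap\{f_n\le0\}$. Lemma 3.6 controls the first move and Lemma 3.7 the second.

**Lemma 3.2.** *Let $y\in C$, $\theta\ge0$ and $h_{n,t}(y)\le\theta$. There are $p\in C$ and $\alpha\in[0,1]$ such that*
$$h_{n,t}(p)\le0,\qquad\|p-y\|\le7\theta,\qquad p\in\alpha y+N_{n-1}.$$

*Proof.* Take $u\in Z_n$ congruent to $y$ modulo $N_{n-1}$, with $\|u\|\le4|y|_n$. Choose $\alpha\in[0,1]$ with $(1-\alpha)|y|_n=\min\{\theta,|y|_n\}$, and put
$$p=y-(1-\alpha)u+\theta e_n.$$
Then $\langle f_n,p\rangle=\langle f_n,y\rangle-\theta\le0$ and $|p|_n=\max\{|y|_n-\theta,0\}$. The three displayed properties follow. In case (b), $\langle f_m,p\rangle$ equals $\alpha\langle f_m,y\rangle$ for $m<n$ and $\langle f_m,y\rangle$ for $m>n$. Hence $p\in C$. $\square$

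**Definition 3.3.** A sequence $\{x_k\}\subset C$ is *of gradient type* if there are numbers $\lambda_k\ge0$, continuous paths $d_k:[0,1]\to\mathbb E$ and a constant $\Lambda$ such that
$$x_{k+1}=\Pi_CG\Big(\nabla g(x_k)-\lambda_k\int_0^1\nabla F(d_k(\tau))\,d\tau\Big)$$
and
$$\|x_{k+1}-x_k\|+\max_\tau\|d_k(\tau)-x_k\|\le\Lambda\|\nabla F(x_k)\|.$$

The paths will be constant in every application except the gradient flow.

In Lemmas 3.4–3.7 we suppose, in order to reach a contradiction, that $\{x_k\}$ is of gradient type, that $x_k\ne0$ for all $k$, and that $\|x_k\|\to0$. Put $\rho_k=F(x_k)^{1/3}$, so that $0<\rho_k\le\|x_k\|$. Since $\|\nabla F(x_k)\|\le2\rho_k^2$, we may discard finitely many terms and assume that
$$\|x_k\|\le10^{-4},\quad D(0,x_0)\le\tfrac12,\quad\|x_{k+1}-x_k\|\le\rho_k^{3/2},\quad\|d_k(\tau)-x_k\|\le\rho_k^{3/2}.\tag{3.6}$$
Let $k_i$ be the first $k$ with $\rho_k\le\ell_i$, and write $x[i]=x_{k_i}$. The times $k_i$ are finite and nondecreasing, and they tend to infinity.

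**Lemma 3.4.** *The following statements hold.*

1. $\sum_k\lambda_k\rho_k^3\le1$.
2. *If $\rho_k>\ell_i$ and $y\in S_i\cap C\cap\mathcal B$, then $D(y,x_{k+1})\le D(y,x_k)$.*
3. *If $k_i\ge1$, then $x[i]\notin S_i$.*

*Proof.* Let $d=d_k(\tau)$. By (3.6) and Lemma 2.4, both $\rho(d)$ and $\rho_{k+1}$ lie between $0.99\rho_k$ and $1.01\rho_k$. Hence $\|\nabla F(d)\|\le3\rho_k^2$, and for every $y$,
$$\langle\nabla F(d),y-x_{k+1}\rangle\le\langle\nabla F(d),y-d\rangle+6\rho_k^{7/2}.\tag{3.7}$$
If $F(y)\le\rho_k^3/8$, convexity bounds the right side by
$$F(y)-F(d)+6\rho_k^{7/2}\le-\rho_k^3/2.$$
For such $y\in C$, integrating in $\tau$ and using (2.1) gives
$$D(y,x_{k+1})\le D(y,x_k)-\lambda_k\rho_k^3/2.$$
The choice $y=0$ proves (1). By (3.5), $F\le\ell_i^3/8$ on $S_i\cap\mathcal B$, which proves (2). The same bound proves (3), since $\rho_{k_i}\ge0.99\rho_{k_i-1}>\ell_i/2$. $\square$

For $x\in B$ define
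$$M_n(x)=\min_{z\in N_n}D(z,x)\ \text{ in case (a)},\qquad M_n(x)=D(0,x)\ \text{ in case (b)}.$$
In both cases, for $x,x'\in B$,
$$\beta\operatorname{dist}(x,N_n)^2\le M_n(x)\le M_{n+1}(x)\le D(0,x),\tag{3.8}$$
$$|M_n(x)-M_n(x')|\le2R\,\omega(\|x-x'\|).\tag{3.9}$$

**Lemma 3.5.** *Let $i<i'$, with $i'$ in stage $n$, and put $x=x[i]$ and $x'=x[i']$. Suppose that $p\in S_{i'}\cap C$ and $\|p-x\|\le80\delta$, where $\delta\le r_1$. Then*
$$M_n(x')\ge M_n(x)-\Theta(\delta).\tag{3.10}$$
*If also $2p\in S_{i'}$, then*
$$M_n(x')\ge M_n(x)-\delta\,\Theta(\delta).\tag{3.11}$$

*Proof.* The function $\Delta(y)=D(y,x)-D(y,x')$ is affine. By Lemma 3.4(2), it is nonnegative on $S_{i'}\cap C\cap\mathcal B$. Thus $\beta\|p-x'\|^2\le D(p,x)=O(\delta)$, and $\|x-x'\|=O(\sqrt\delta)$. Now (3.9) gives (3.10).

For (3.11), let $z=\Pi_{N_n}x'$ in case (a) and $z=0$ in case (b). The set $S_{i'}$ is invariant under translations by $N_n$, so $2p-z\in S_{i'}\cap C\cap\mathcal B$. Therefore
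$$M_n(x)-M_n(x')\le\Delta(z)=2\Delta(p)-\Delta(2p-z)\le2D(p,x)\le160\,\delta\,\omega(80\delta).\qquad\square$$

**Lemma 3.6.** *For $n\ge2$,*
$$M_n(x[n,0])\ge M_{n-1}(x[n-1,1])-\Theta(r_n).$$

*Proof.* Put $i=(n-1,1)$, $x=x[i]$, $x'=x[i+1]$ and $p=(1-r_n)x$. By (3.4), $p\in S_i\cap C$. In case (b) we have $\langle f_n,p\rangle\le0$. Hence $p\in S_{i+1}$, and (3.10) and (3.8) give the claim.

Consider case (a), where $x'$ need not be close to $x$. Put $A=p+N_{n-1}\subset S_i$ and $\xi_k=\nabla g(x_k)$. Decompose
$$\nabla F(d)=v(d)+s(d)f_n+\zeta(d),$$
where $v=\nabla F_{\le i}$ takes values in $V_{n-1}$, $s\ge0$, and $\zeta=\nabla F_{>i+1}$. For $k_i\le k<k_{i+1}$, let $v_k,s_k,\zeta_k$ be $\lambda_k$ times the averages of $v,s,\zeta$ along $d_k$. Since $C=\mathbb E$,
$$\xi_{k+1}=\xi_k-v_k-s_kf_n-\zeta_k.\tag{3.12}$$

All sums below run over this range of $k$. In this range $\rho_k>\ell_{i+1}$, so (3.5) and Lemma 3.4(1) give $\sum\|\zeta_k\|\le r_n$. Summing (3.12) and evaluating at $e_n$ gives $\sum s_k\le3(2\kappa+1)\le9\kappa$.

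We first show that the orbit stays close to $A$. Let $z=\Pi_Ax_k\in S_i\cap\mathcal B$. If $\rho_k>\ell_i$, then Lemma 3.4(2) gives $m_A(\xi_{k+1})\le m_A(\xi_k)$.

If $\rho_k\le\ell_i$, then $\rho_k^{1/2}\le r_n$ by (3.4). For $d=d_k(\tau)$, convexity of $F_{\le i}$ gives $\langle v(d),z-d\rangle\le0$. Also $\langle f_n,z-d\rangle\le2r_n$, by (3.2) and (3.6). From (2.1) and (3.7) we obtain
$$m_A(\xi_{k+1})-m_A(\xi_k)\le2r_ns_k+(R+2)\|\zeta_k\|+6r_n\lambda_k\rho_k^3.$$

Write $\xi=\nabla g(x)$ and $\xi'=\nabla g(x')$. Since $m_A(\xi)\le D(p,x)=O(r_n)$, summation yields $m_A(\xi')=O(r_n)$.

Next put
$$\xi''=\xi-\Big(\sum s_k\Big)f_n-\sum\zeta_k.$$
The path that goes from $\xi$ along $-f_n$ and then along $-\sum\zeta_k$ stays in $B^*$. By Lemma 2.1 and (3.2),
$$|m_A(\xi'')-m_A(\xi)|=O(r_n),\qquad|m_{N_{n-1}}(\xi'')-m_{N_{n-1}}(\xi)|=O(r_n).\tag{3.13}$$

Since $\xi''-\xi'\in V_{n-1}$, the points $G\xi''$ and $x'$ have the same Bregman projection onto $A$. Both $m_A(\xi'')$ and $m_A(\xi')$ are $O(r_n)$, so $\|G\xi''-x'\|=O(\sqrt{r_n})$. Consequently
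$$|m_{N_{n-1}}(\xi')-m_{N_{n-1}}(\xi'')|\le2R\,\omega\big(O(\sqrt{r_n})\big).$$
Together with (3.13), this gives $M_{n-1}(x')\ge M_{n-1}(x)-\Theta(r_n)$. Now apply (3.8). $\square$

**Lemma 3.7.** *Let $n\ge2$ and $\mu=\beta r_{n-1}^2/8$. Then*
$$\min\{M_n(x[n,1]),\mu\}\ge\min\{M_n(x[n,0]),\mu\}-\Theta(r_n),\tag{3.14}$$
$$M_n(x[n,1])\ge M_n(x[n,0])-\Theta(r_{n-1}).\tag{3.15}$$

*Proof.* We cross stage $n$ in $1/\delta$ equal steps, with $\delta=r_n$ for (3.14) and $\delta=r_{n-1}$ for (3.15). For one step put $x=x[n,t]$, $x'=x[n,t+\delta]$ and $y=(1-r_{n+1})x$. By (3.4) and (3.3),
$$y\in S_{(n,t)}\cap C,\qquad\|y-x\|\le\delta,\qquad h_{n,t+\delta}(y)\le3\delta.$$

*Proof of (3.14).* Lemma 3.2 gives $p\in C\cap(\alpha y+N_{n-1})$ with $h_{n,t+\delta}(p)\le0$ and $\|p-x\|\le22\delta$. For $m<n$ we have $h_{m,1}(p)=\alpha h_{m,1}(y)\le r_m$. Thus $p\in S_{(n,t+\delta)}$.

If $M_n(x)>2\mu$, then (3.10) and (3.1) give $M_n(x')\ge\mu$.

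If $M_n(x)\le2\mu$, then $\operatorname{dist}(x,N_n)\le r_{n-1}/2$ by (3.8). By (3.3), $h_{m,1}(2p)\le r_{n-1}\le r_m$ for $m<n$. Hence $2p\in S_{(n,t+\delta)}$, and (3.11) applies.

In either event $\min\{M_n,\mu\}$ drops by at most $\delta\Theta(\delta)$. Summing over the steps proves (3.14).

*Proof of (3.15).* Here $h_{n-1,1}(y)\le\delta$. Lemma 3.2 gives $y'\in C$ with $h_{n-1,1}(y')\le0$ and $\|y'-y\|\le7\delta$. In particular $y'\in N_{n-2}$, so $h_{m,1}(y')\le0$ for all $m<n$. Also $h_{n,t+\delta}(y')\le10\delta$.

A second application of Lemma 3.2 gives $p\in C\cap(\alpha y'+N_{n-1})$ with $h_{n,t+\delta}(p)\le0$ and $\|p-x\|\le78\delta$. Then $h_{m,1}(p)\le0$ for $m<n$. So both $p$ and $2p$ lie in $S_{(n,t+\delta)}$. Summing (3.11) proves (3.15). $\square$

**Theorem 3.8.** *Let $F$ and $C$ be constructed as above, in case* (a) *or in case* (b). *If a sequence of gradient type converges strongly to $0$, then it is eventually equal to $0$.*

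*Proof.* If one term is $0$, then so are all later terms, by Definition 3.3. Otherwise Lemmas 3.4–3.7 apply.

Choose $j$ with $k_{(j,1)}\ge1$, and put $\mu=\beta r_j^2/8$. By Lemma 3.4(3), $x[j,1]\notin S_{(j,1)}$. By (3.3), $\operatorname{dist}(x[j,1],N_j)>r_j$. Hence
$$M_j(x[j,1])\ge8\mu.$$
Lemma 3.6 and (3.1) give $M_{j+1}(x[j+1,0])\ge\mu$. Then (3.14) gives
$$M_{j+1}(x[j+1,1])\ge\mu-\Theta(r_{j+1}).$$
In each later stage apply Lemma 3.6 and (3.15). Using (3.1) and $r_{m+1}\le r_m/2$, we obtain for every $n>j$
$$D(0,x[n,1])\ge M_n(x[n,1])\ge\mu-2\sum_{m>j}\Theta(r_m)\ge\mu-\frac{\beta r_j^2}{24}=\frac{2\mu}3.$$
This contradicts $x[n,1]\to0$. $\square$

**Theorem 3.9.** *Assume $(A_1)$ and $(A_2)$. There are an infinite-dimensional closed convex cone $C$ and a $C^\infty$ convex function $F$ on $\mathbb E$ with the following properties.*

1. *The mapping $T=\nabla F$ is $1$-Lipschitz and weak-to-norm sequentially continuous, and $VI(C,T)=DVI(C,T)=\{0\}$.*
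2. *For every $x_0\in C\setminus\{0\}$ and every choice of its parameters, Algorithm DP generates a sequence with $x_k\rightharpoonup0$ and $\inf_k\|x_k\|>0$.*

*If $(A_3)$ also holds, in particular if $\nabla g$ is weakly sequentially continuous, then one can take $C=\mathbb E$.*

*Proof.* Only (2) remains to be shown. Since $0\in C\cap H_k$, (2.1) gives
$$D(0,x_{k+1})\le D(0,x_k)-D(x_{k+1},x_k),\tag{3.16}$$
$$D(y_k,x_k)\le\langle Tx_k,x_k-y_k\rangle.\tag{3.17}$$

By (3.16), $D(0,x_k)=g(0)+g^*(\nabla g(x_k))$ is bounded. Since $g^*(\xi)\ge\|\xi\|-\sup_Bg$, the sequence $\{\nabla g(x_k)\}$ is bounded, and hence so is $\{x_k\}$. By (3.17) and coercivity, $\{y_k\}$ is bounded too. Let $\beta'$ be a strong convexity constant on a ball containing both sequences and $0$. Then $x_{k+1}-x_k\to0$. The test in Step 2 succeeds for every trial value at most $\sigma\beta'$, so $\inf_kt_k>0$.

*Weak convergence.* By Steps 2 and 3 and by (3.17),
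$$t_k(1-\sigma)D(y_k,x_k)\le\langle Td_k,x_k-d_k\rangle\le\langle Td_k,x_k-x_{k+1}\rangle\to0.$$
Thus $y_k-x_k\to0$. From (2.1) with $y=0$,
$$b_k\langle Tx_k,y_k\rangle\le D(0,x_k)-D(0,y_k)\to0.$$
Since $0\le F(x_k)\le\langle Tx_k,x_k\rangle$, it follows that $F(x_k)\to0$. Every weak cluster point therefore minimizes $F$, and $x_k\rightharpoonup0$.

*No iterate vanishes.* Let $x_k\ne0$. If $d_k=0$, then $H_k=\mathbb E$ and $x_{k+1}=x_k$. If $d_k\ne0$, then
$$\langle Td_k,0-d_k\rangle\le-F(d_k)<0.\tag{3.18}$$
So $\theta x_k\in C\cap H_k$ for small $\theta>0$. As $D(\theta x_k,x_k)\le(1-\theta)D(0,x_k)$, the projection $x_{k+1}$ is not $0$.

*The sequence is of gradient type.* If $d_k\ne0$, then (3.18) is Slater's condition for the constraint $H_k$ in Step 3. Hence there is a multiplier $\lambda_k\ge0$ with
$$x_{k+1}=\Pi_CG(\nabla g(x_k)-\lambda_kTd_k).$$
If $d_k=0$, take $\lambda_k=0$. By (3.17), $\|d_k-x_k\|\le\|y_k-x_k\|\le\|Tx_k\|/\beta'$. Since $d_k\in C\cap H_k$,
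$$\beta'\|x_{k+1}-x_k\|^2\le D(d_k,x_k)\le D(y_k,x_k)\le\|Tx_k\|^2/\beta'.$$

If $\inf_k\|x_k\|=0$, then (3.16) forces $D(0,x_k)\to0$, and so $\|x_k\|\to0$. This contradicts Theorem 3.8. $\square$

**Corollary 3.10.** *Let $1<p\le2$, let $\mathbb E$ be $\ell^p$ or $L^p(0,1)$, and let $g=\frac1p\|\cdot\|^p$. Then Theorem 3.9 holds with $C=\mathbb E$.*

*Proof.* On $\ell^p$ the gradient of $g$ acts coordinatewise and is bounded on bounded sets, so it is weakly sequentially continuous. Lemma 2.3 therefore gives $(A_3)$ for both spaces. $\square$

## 4. APPLICATIONS

### 4.1. Split equality variational inequality problems

The problem studied in [13] asks for $x\in VI(C_1,T_1)$ and $y\in VI(C_2,T_2)$ with $\mathsf Ax=\mathsf By$, where $\mathsf A$ and $\mathsf B$ are bounded linear mappings.

**Corollary 4.1.** *Let $\mathbb E_1$ and $\mathbb E_2$ satisfy $(A_1)$. Let their Bregman functions satisfy $(H_5)$ of* [13] *and have weakly sequentially continuous gradients. There is a problem satisfying all hypotheses of* [13, Theorem 3.11], *with unique solution $(0,0)$, on which Algorithm 3.1 of* [13] *converges strongly only when it is started at $(0,0)$.*

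*Proof.* Take $C_j=\mathbb E_j$, take $T_j$ from Theorem 3.9, and let $\mathsf A=\mathsf B=0$. The mappings $T_j$ are monotone and Lipschitz, and they satisfy (1.1). The algorithm splits into two runs of Algorithm DP. $\square$

**Remark 4.2.** The strong convergence theorem of [13] assumes that the mappings do not vanish on the feasible sets. This assumption does not make the anchor dispensable.

Apply case (b) in a hyperplane $\mathbb E_0=\ker f_0$, with $f_0\ne0$, and let $P$ be a bounded projection onto $\mathbb E_0$. The monotone mapping $T=\nabla(F\circ P)+f_0$ never vanishes, because $Tx$ agrees with $f_0$ on $\ker P$. On $C\subset\mathbb E_0$, the solution sets and Algorithm DP depend only on the restrictions of $g$ and of the functionals $Tx$ to $\mathbb E_0$. So strong convergence again fails from every nonzero point of $C$.

### 4.2. Classical methods in Hilbert space

**Corollary 4.3.** *On $\ell^2$ there is a $C^\infty$ convex function $F$, with $1$-Lipschitz gradient and unique minimizer $0$, such that each of the following orbits is bounded away from $0$ for every $x_0\ne0$:*

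1. $x_{k+1}=x_k-\lambda_k\nabla F(x_k)$, *with* $0\le\lambda_k<1$;
2. $x_{k+1}=x_k-\lambda_k\nabla F\big(x_k-\lambda_k\nabla F(x_k)\big)$, *with* $0\le\lambda_k<1$;
3. $x_{k+1}=(I+\lambda_k\nabla F)^{-1}x_k$, *with* $\lambda_k\ge0$ *and* $\sup_k\lambda_k<\infty$;
4. $x'(t)=-\nabla F(x(t))$, *with* $x(0)=x_0$.

*Proof.* Use case (a) with $g=\frac12\|\cdot\|^2$. In (4) put $x_k=x(k)$ and $\lambda_k=1$. For $d_k(\tau)$ take, respectively,
$$x_k,\qquad x_k-\lambda_k\nabla F(x_k),\qquad x_{k+1},\qquad x(k+\tau).$$
In each case $\|\nabla F(d_k(\tau))\|\le2\|\nabla F(x_k)\|$. This follows from Lipschitz continuity in (2), and from monotonicity in (3) and (4). Hence the sequences are of gradient type.

No term vanishes. In (1) and (2) this is because $\|x_{k+1}-x_k\|\le\lambda_k\|d_k\|\le\lambda_k\|x_k\|$. In (3) it is immediate, and in (4) it follows from uniqueness for the differential equation.

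Along each of these orbits the distance to the minimizer is nonincreasing, by the usual Fejér inequalities. Theorem 3.8 shows that its limit is positive. $\square$

In particular, $(I+\nabla F)^{-1}$ is a firmly nonexpansive mapping with a unique fixed point. All its orbits converge weakly to that point [2], and no nonconstant orbit has a norm cluster point.

## 5. AN EXPLICIT EXAMPLE

Theorem 3.9 gives no lower bound that is uniform in $x_0$. We show that such a bound is possible for a pseudomonotone mapping. In this section $C=\mathbb E$ is a Hilbert space and $g=\frac12\|\cdot\|^2$.

Regard $\mathbb H=L^2((1,2);\mathbb C)$ as a real Hilbert space, and put
$$(Qx)(\nu)=\mathrm i\nu x(\nu),\qquad(Kx)(s)=\int_1^sx(\nu)\,d\nu.$$
The operator $Q$ is skew-adjoint and injective, with $\|Q\|\le2$. The operator $K$ is compact and injective, with $\|K\|\le1$.

**Example 5.1.** *Let $0<\varepsilon<1$, $c=\varepsilon/1000$ and*
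$$Tx=c\,\|Kx\|^2Qx.$$
*Then $T$ is pseudomonotone, is Lipschitz on bounded sets and satisfies* (1.1), *and $VI(\mathbb H,T)=DVI(\mathbb H,T)=\{0\}$. For $\|x_0\|\le1$ and every choice of parameters, Algorithm DP satisfies*
$$x_k\rightharpoonup0,\qquad\|x_k\|\ge(1-\varepsilon)\|x_0\|\quad\text{for all }k.$$

*Proof.* Pseudomonotonicity follows from $\langle Qx,x-y\rangle=\langle Qy,x-y\rangle$ when $y\ne0$, and from $\langle Tx,x\rangle=0$ when $y=0$. The other properties of $T$ follow from those of $K$ and $Q$.

Let $0<\|x_k\|\le1$. Then
$$d_k=x_k-\eta_kQx_k\ne0,\qquad\eta_k=c\,t_kb_k\|Kx_k\|^2\in(0,c],$$
and $H_k=\{y:\langle Qd_k,y\rangle\le0\}$. Projecting onto this half-space gives
$$x_{k+1}(\nu)=(1-\mathrm i\lambda_k\nu-\lambda_k\eta_k\nu^2)\,x_k(\nu),\qquad\lambda_k=\frac{\eta_k\|Qx_k\|^2}{\|Qx_k\|^2+\eta_k^2\|Q^2x_k\|^2}.$$
Thus $x_{k+1}\ne0$, $\eta_k/2\le\lambda_k\le\eta_k$, and
$$\|x_{k+1}\|^2=\|x_k\|^2-\lambda_k\eta_k\|Qx_k\|^2.\tag{5.1}$$
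It suffices to bound $X_n=\sum_{k<n}\lambda_k\eta_k$.

Let $U(s)$ be multiplication by $e^{-\mathrm is\nu}$. Plancherel's theorem gives a smoothing estimate in the sense of Kato [12]:
$$\int_{\mathbb R}\|KU(s)w\|^2\,ds\le2\pi\|w\|^2\qquad(w\in\mathbb H).$$
Put $s_k=\sum_{j<k}\lambda_j$ and $\psi(s)=\|KU(s)w\|^2$. Apply the estimate to $w$ and to $Qw$. Since $\lambda_k\le1$, we obtain
$$\sum_k\lambda_k\|KU(s_k)w\|^2\le\int_{\mathbb R}(\psi+|\psi'|)\le10\pi\|w\|^2\le36\|w\|^2.\tag{5.2}$$

The multiplier that carries $x_j$ to $x_{j+1}$ differs from $e^{-\mathrm i\lambda_j\nu}$ by at most $6\lambda_j\eta_j$. Hence
$$x_k=U(s_k)\Big(x_0+\sum_{j<k}w_j\Big),\qquad\|w_j\|\le6\lambda_j\eta_j.$$
By (5.2) and Minkowski's inequality,
$$X_{n+1}\le c\sum_{k\le n}\lambda_k\|Kx_k\|^2\le36c\,(1+6X_n)^2.$$
Induction gives $X_n\le144c<1/6$ for all $n$. By (5.1),
$$\|x_n\|^2\ge(1-576c)\|x_0\|^2\ge(1-\varepsilon)^2\|x_0\|^2.$$

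Finally, $\eta_k\to0$. The factors $t_kb_k$ are bounded away from $0$, since $T$ is Lipschitz on bounded sets. So $Kx_k\to0$, and $x_k\rightharpoonup0$ because $K$ is injective. $\square$

This mapping is odd. By contrast, gradient flows of even convex functions converge strongly, by a theorem of Bruck [7]. Its Lipschitz constant on any fixed ball tends to $0$ with $\varepsilon$. The next result shows that convex gradients with a small Lipschitz constant admit no uniform lower bound of this kind.

**Proposition 5.2.** *Let $F$ be a convex function on a Hilbert space, with unique minimizer $0$ and $L$-Lipschitz gradient, where $L\le\sigma/10$. Run Algorithm DP on the whole space with $T=\nabla F$ and $b_k\equiv b$. For every $\delta>0$ there is a starting point with $\frac12<\|x_0\|\le1$ and $\lim_k\|x_k\|\le\delta$.*

*Proof.* We may assume that $F(0)=0$ and $\delta<\frac12$. The line search always returns $t_k=1$. So one iteration is $\Phi(x)=x-q(x)$, where $q(0)=0$ and, for $x\ne0$,
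$$q(x)=\frac{\langle u,v\rangle}{\|v\|^2}\,v,\qquad u=bTx,\qquad v=bT(x-u).$$
Here $\|u-v\|\le\|u\|/10$, and hence $\|q(x)\|\ge0.9\|u\|$.

The derivative of the projection onto $\mathbb Rv$ with respect to $v$ has norm at most $2/\|v\|$. Therefore $q$ is Lipschitz with constant at most $L+2\cdot\frac{10}9\cdot\frac{11}{10}L\le\frac12$. By the contraction principle, $\Phi$ is onto, and $\|x\|\le2\|\Phi(x)\|$.

Since $\langle u,q(x)\rangle=\|q(x)\|^2$, we have
$$F(\Phi(x))\le F(x)-\Big(\frac1b-\frac L2\Big)\|q(x)\|^2\le F(x).$$
Since $\Phi(x)$ is the projection of $x$ onto a half-space containing $0$, we also have $\|x\|^2\ge\|\Phi(x)\|^2+\|q(x)\|^2$.

Choose $z_0$ with $0<\|z_0\|\le\delta$, and then choose $z_{n+1}$ with $\Phi(z_{n+1})=z_n$. As long as $\|z_n\|\le1$, convexity gives $\|Tz_n\|\ge F(z_n)\ge F(z_0)>0$. So $\|z_n\|^2$ grows by at least a fixed amount at each step until it exceeds $1$. The first $z_n$ with $\|z_n\|>\frac12$ has norm at most $1$, and it is the required starting point. $\square$

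## 6. CONCLUSIONS

In infinite-dimensional separable spaces, weak convergence of the double projection method cannot in general be upgraded to strong convergence by any choice of a non-optimal starting point or of the parameters. This holds even for the gradient of a smooth convex function with a unique minimizer, and it settles negatively the strong convergence question about [15] raised in [13]. For a pseudomonotone mapping in Hilbert space, every orbit in the unit ball may even retain almost all of its initial error.

Two limitations remain. We do not know whether $(A_3)$ can be removed from the unconstrained form of Theorem 3.9. Also, Corollary 4.1 uses the zero coupling, and we make no corresponding claim for prescribed nonzero coupling operators.
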